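# Inverse regression of every order under convex constraints and an arbitrary covariance matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced inverse regression (SIR) extends to high dimensions under any convex constraint on the coefficients. A sample size of order $N$, the squared Gaussian width of the constraint, is enough, but SIR can miss part or all of the central subspace. We show that the whole subspace can be recovered from a sample whose size is polynomial in $N$. We assume a normal predictor with an arbitrary unknown covariance matrix, a known structural dimension, a symmetric constraint, and a fixed but unknown link. Every such link has a finite order $k$, for which the user supplies an upper bound. If the constraint is described by a linear program, then $N^k$ observations suffice, up to logarithmic factors, and the estimator solves convex programs of polynomial size. If it is described by a semidefinite program, then $N^{k+1}$ observations suffice, again up to logarithmic factors, with programs of quasi-polynomial size. In both cases the error obeys the standard bound for constrained least squares. No initial estimate, coverage condition or bound on the eigenvalues of the covariance matrix is needed.

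## 1. Introduction

Let $X$ be a $p$-dimensional predictor with covariance matrix $\Sigma$, and let $Y$ be a real response. Sufficient dimension reduction seeks a $p\times d$ matrix $\beta_0$ with

$$Y\perp\!\!\!\perp X\mid\beta_0^\top X \tag{1}$$

and with the smallest possible column space. This space is the central subspace $\mathcal S_{Y|X}$. Inverse regression methods estimate it from a candidate matrix built from the moments of $X$ given $Y$. SIR [19] uses first moments, and therefore misses symmetric effects. Sliced average variance estimation [5], directional regression [18] and the third moment method [30] repair this with higher moments.

The two kinds of methods behave differently when $p$ exceeds the sample size $n$. Each column of the SIR matrix is a least squares coefficient. SIR therefore inherits the theory of constrained least squares, for any convex constraint and without knowledge of $\Sigma$ [22]. A candidate matrix of order $k$ has about $p^{k-1}$ columns, and it is unclear how a constraint on $\beta_0$ should be imposed on it.

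Jin and Luo [13] set out to make the higher-order methods as widely applicable as SIR. They observed that a few columns span the candidate matrix, so one can estimate each column by the lasso and keep the informative ones. Their theory concerns sparsity. It requires bounded marginal variances, and its constants involve the smallest eigenvalue of $\Sigma$. It also assumes that a given pool of columns covers $\mathcal S_{Y|X}$ with enough signal. They close by suggesting that the pool be found from the data.

In this paper we take up the general form of their question:

> If a tractable convex constraint lets SIR work with $N$ observations, does it allow tractable recovery of the entire central subspace with a number of observations polynomial in $N$?

For normal predictors and symmetric constraints, we answer it for linear programming constraints and, with quasi-polynomial computation, for semidefinite ones. Consider a fixed link of order at most $k$ with known $d$. Theorem 3 shows that, up to logarithmic factors, $N^k$ observations suffice in the first case and $N^{k+1}$ in the second. The matrix $\Sigma$ enters these conditions only through $N$.

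The proof has three parts.

1. We derive a pool of linear maps from the program that describes the constraint. These maps play the role that the coordinates of $X$ play under sparsity.
2. We condition on the sample covariance matrix. This replaces the unknown geometry of $\Sigma$ by a known one, and leaves enough randomness for a martingale argument.
3. We show that SIR becomes exhaustive when a noisy pilot estimate of $\beta_0^\top X$ is appended to the response. The forward column selection of [13] then finishes the estimation.

Section 2 reviews earlier work, and Sections 3 to 5 develop the three parts. Section 6 addresses implementation, and Section 7 discusses what remains open. All proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $\|b\|_\Sigma=\|\Sigma^{1/2}b\|$. We normalize $\beta_0^\top\Sigma\beta_0=I_d$ and put $Z=\beta_0^\top X$. The law of $(Z,Y)$ is called the link. The letter $c$ denotes positive constants that depend at most on $d$ and $k$.

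## 2. A review of constrained SIR and of the higher-order methods

We adopt the following conditions.

- (A1) $X\sim N(0,\Sigma)$, where $\Sigma$ is positive definite and unknown.
- (A2) The dimension $d\ge1$ is known. The link is unknown and does not change with $n$.
- (A3) A known compact convex set $K=-K\subset\mathbb R^p$ contains $\beta_0e$ whenever $\|e\|\le1$.

The observations are independent copies of $(X,Y)$. Subject to these conditions, $p$, $\Sigma$, $\beta_0$ and $K$ may change with $n$ in any way. Typically $K$ is a ball of a penalty. Define

$$K_r=\{b\in K:\|b\|_\Sigma\le r\},\qquad w(r)=E\sup_{b\in K_r}X^\top b,\qquad N=w(1)^2, \tag{2}$$

and let $r_n>0$ solve $w(r)=n^{1/2}r^2$. The solution is unique because $w(r)/r$ is nonincreasing. If $n\ge N$, then $r_n\le(N/n)^{1/4}$. By (A3), $w(r)\ge(2/\pi)^{1/2}r$ for $r\le1$.

The quantity $r_n$ is the standard error bound for least squares over $K$ [15]. Bounds of this kind persist under an unknown link [22], and so they apply to each column of SIR. They are sometimes stated through the squared width of a tangent cone of $\Sigma^{1/2}K$. That quantity is at least $N/4$, since for $\beta\in K_1$ the set $(K_1-\beta)/2$ lies in the tangent cone at $\beta$ and in the unit ball of $\|\cdot\|_\Sigma$.

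Less is known beyond first moments. Sparse higher-order methods are studied in [13] and [23], the latter under approximate sparsity of the covariance matrices. For $\Sigma=I_p$ and no constraint, Damian, Lee and Bruna [6] recover $\mathcal S_{Y|X}$ from order $p^{\max(1,k/2)}$ observations, where $k$ is their generative leap exponent. They condition successively on the directions already found, as does [8], and we use the same scheme. For $\Sigma=I_p$, $d=1$ and $s=o(p^{1/2})$ active variables, Chen et al. [3] obtain the sample size $s^k$ up to logarithms, with a matching lower bound for statistical query algorithms.

For a general constraint, guarantees that depend on its width are available for phase retrieval [24] and principal components [7], given an informative starting point. Lifted convex estimators need no starting point. Their guarantees depend on the complexity of a set of matrices supplied by the user [26], or use a penalty with no known efficient algorithm [21]. We know of no earlier guarantee of the kind in Theorem 3 that covers general constraints and all links, even for $\Sigma=I_p$.

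## 3. The idea of deriving the pool from the constraint

A convex set $\mathcal C$ has a *semidefinite lift of size $m$* if

$$\mathcal C=\{\pi(B):B\in\mathcal B,\ B\succeq0\}. \tag{3}$$

Here $\mathcal B$ is an affine space of symmetric $m\times m$ matrices, $\pi$ is linear, and the set of feasible $B$ is compact. The lift is *linear* if $\mathcal B$ consists of diagonal matrices [29, 9].

Lasso, fused lasso, total variation and order constraints have linear lifts of polynomial size, after intersection with a box where necessary. Nuclear norm balls have semidefinite lifts. By [2], there is a symmetric polytope $\mathbb B\subset\mathbb R^n$ with a linear lift of size $O(n)$ that lies between the Euclidean balls of radii one and two. Hence the group lasso is also covered by linear lifts, up to a factor of two in the radius.

Column selection works under sparsity because each sparse unit vector has a sizable inner product with some coordinate vector. The next theorem supplies a replacement for the coordinate vectors. For a linear map $L$ from a Euclidean space to matrices, let

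$$v_1(L)=\Big\|\sum_iL(e_i)L(e_i)^\top\Big\|_{\rm op},\qquad v_2(L)=\Big\|\sum_iL(e_i)^\top L(e_i)\Big\|_{\rm op},$$

where $(e_i)$ is an orthonormal basis. These two variances control the size of $L$ on random noise. Write $h_{\mathcal C}(y)=\max_{x\in\mathcal C}x^\top y$.

**Theorem 1** *Let $\mathcal C=-\mathcal C\subset\mathbb R^n$, $n\ge3$, have a lift of size $m$. Put $\ell=\log(mn)$ and $w=Eh_{\mathcal C}(g)$ with $g\sim N(0,I_n)$. There is a finite family $\mathcal L$ of linear maps such that*

$$h_{\mathcal C}(y)\le\max_{L\in\mathcal L}\|L(y)\|_{\rm op}\quad\text{for all }y\in\mathbb R^n, \tag{4}$$

*with the following properties.*

*(i) If the lift is linear, $\mathcal L$ consists of at most $m$ scalar-valued maps, with $v_1(L)=v_2(L)\le cw^2\ell$.*

*(ii) If the lift is semidefinite, $\mathcal L$ consists of at most $c\ell^4$ maps into matrices of dimension at most $\exp(c\ell^2)$, with $\{v_1(L)v_2(L)\}^{1/2}\le cw^2\ell^{16}$.*

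Part (i) places $\mathcal C$ in the symmetric convex hull of $m$ vectors of length $cw\ell^{1/2}$. It resembles the convex hull theorem of Talagrand [25], in which the number of vectors is unrestricted.

The proof of (ii) approximates a dual certificate by the square of a low-degree polynomial. This strategy is due to Lee, Raghavendra and Steurer [16], whose lower bounds were recently strengthened in [14]. A different passage from semidefinite programs to spectral methods appears in [10]. What we need from (4) is that the maps are linear and that the inequality holds for every $y$. These two features allow us to take tensor products.

## 4. High-dimensional search for a pilot basis

From now on, $m$ is the size of a lift of $K$, and $\ell=\log(mn)$. We split the sample into $d+2$ batches of size $n_0=\lfloor n/(d+2)\rfloor$. Each of the first $d$ batches contributes one direction.

### 4.1. The order of a link

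Let $H_j(z)=E(z+\mathrm iZ')^{\otimes j}$ be the Hermite tensor, where $Z'\sim N(0,I_d)$ and $\mathrm i^2=-1$. The columns of a tensor are those of its flattening along the first index. A *$q$-frame* is a $d\times q$ matrix with orthonormal columns. We say that the link has order at most $k$ if the following holds.

- (S1) For every $0\le q<d$ and every $q$-frame $U$, there are $1\le j\le k$ and a bounded measurable $f$ such that $E\{f(Y,U^\top Z)H_j(Z)\}$ has a column outside the span of $U$.

This is a reformulation of the generative leap exponent of [6]. The coverage condition for sliced average variance estimation or directional regression implies (S1) with $k=2$.

The functions $f$ need not be known. Let $f_1,f_2,\ldots$ enumerate the functions $\cos(\omega_0y+\omega^\top z)$ and $\sin(\omega_0y+\omega^\top z)$ with rational $(\omega_0,\omega)\in\mathbb R^{1+d}$. An argument $z$ with fewer than $d$ entries is padded with zeros. Define

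$$T_{aj}(U)=E\{f_a(Y,U^\top Z)H_j(Z)\},\qquad \Omega(U)=\sum_{a\ge1}\sum_{j=1}^k4^{-a}T_{aj}(U)T_{aj}(U)^\top.$$

**Proposition 1** *Under (A1), every link satisfies (S1) for some finite $k$. If (S1) holds, there is $\kappa>0$, depending only on the link, such that for all $q$-frames $U$ with $q<d$,*

$$\|(I-UU^\top)\Omega(U)(I-UU^\top)\|_{\rm op}\ge\kappa.$$

### 4.2. The search procedure

If $\Sigma$ were known, we would apply Theorem 1 to $\Sigma^{1/2}K_1$. We instead condition on a sufficient statistic for $\Sigma$, a device also used for knockoffs [11].

Let $\mathbb X$ be the $n_0\times p$ design matrix of a batch. Draw a uniformly distributed orthogonal matrix $O$ with rows $o_i^\top$, and put

$$W=n_0^{-1/2}O^\top\mathbb X,\qquad \mathcal C=WK\cap2\mathbb B\subset\mathbb R^{n_0}. \tag{5}$$

The law of $W$ given $O$ does not depend on $O$, so the two are independent. Also, $X_i=n_0^{1/2}W^\top o_i$. Thus, given $W$, we face a regression on the random directions $o_i$, with index matrix $W\beta_0$ and known constraint $\mathcal C$. The set $\mathcal C$ has a lift of size $m+O(n)$, of the same type as that of $K$.

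Let $n_1=\lfloor n_0/\ell\rfloor$. For $i\le n_1$, draw an independent standard $2\times2$ Wishart matrix $S_i$ with $n_0-2i+2$ degrees of freedom, and put

$$(g_i,g_i')=(o_{2i-1},o_{2i})S_i^{1/2},\qquad\zeta_i=g_i+\mathrm ig_i'.$$

If $\widehat\beta$ holds the directions found so far, the candidate tensors are

$$\widehat T_{aj}=\frac1{n_1}\sum_{i=1}^{n_1}f_a(Y_{2i-1},\widehat\beta^\top X_{2i-1})\operatorname{Re}\zeta_i^{\otimes j}. \tag{6}$$

We denoise them with the family $\mathcal L$ that Theorem 1 gives for $\mathcal C$, after discarding the maps with $\min(v_1,v_2)<\ell^{-2}$. For retained maps $L_1,\ldots,L_j$, define a linear map on tensors by

$$\mathbf L(y_1\otimes\cdots\otimes y_j)=L_1(y_1)\otimes\cdots\otimes L_j(y_j).$$

Each factor may be replaced by its transpose, and we make the choices that minimize $\max\{v_1(\mathbf L),v_2(\mathbf L)\}$. Let $\|T\|_{\mathcal L}$ be the maximum of $\|\mathbf L(T)\|_{\rm op}$ over all $j$-tuples of retained maps.

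**Algorithm 1** The search for a pilot basis

Start with an empty $\widehat\beta$, and repeat the following on each of the first $d$ batches.

1. Form (5), and compute $\mathcal L$ from $W$ and $K$ alone.
2. For $a\le\ell$ and $j\le k$, let $\widetilde T_{aj}$ minimize $\|T\|$ subject to $\|T-\widehat T_{aj}\|_{\mathcal L}\le1/\ell$.
3. Place the flattenings of the tensors $2^{-a}\widetilde T_{aj}$ side by side. Project the columns onto the orthogonal complement of the span of $W\widehat\beta$, and let $\widehat v$ be a leading left singular vector.
4. Append to $\widehat\beta$ a minimizer of $\|Wb-\widehat v\|$ over $b\in K$.

Our condition on the sample size is as follows. The powers of $\ell$ have not been optimized.

- (S2) Either the lift of $K$ is linear and $n\ge N^k\ell^{2k+6}$, or it is semidefinite and $n\ge N^{k+1}\ell^{19k+25}$.

**Theorem 2** *Under (A1)–(A3) and (S1)–(S2), the output of Algorithm 1 satisfies $\min_U\|\widehat\beta-\beta_0U\|_\Sigma=o_P(1)$, where $U$ ranges over the orthogonal $d\times d$ matrices.*

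## 5. High-dimensional constrained inverse regression

A pilot basis is enough to make SIR exhaustive. Let $X'$ be a copy of $X$ independent of $(X,Y)$, and put $X^\pm=(X\pm X')/\sqrt2$. As in data fission [17], $X^+$ and $X^-$ are independent. We regard $X^-$ as the predictor and move projections of $X^+$ into the response:

$$\mathrm M_a(\beta)=\Sigma^{-1}E\{X^-f_a(Y,\beta^\top X^+)\},\qquad\beta\in\mathbb R^{p\times d}.$$

Generating new directions from known ones goes back to [4]. Here the splitting ensures that an error in $\beta$ does not move the columns out of $\mathcal S_{Y|X}$.

**Proposition 2** *Under (A1), for every $\beta$ we have $\mathrm M_a(\beta)=\beta_0\gamma_a(\beta)$ with $\|\gamma_a(\beta)\|\le1$. There are positive constants $a_0,\delta_0,\kappa_0$, depending only on the link, such that*

$$\min_{\|e\|=1}\max_{a\le a_0}2^{-a}|e^\top\gamma_a(\beta)|\ge\kappa_0$$

*whenever $\|\beta-\beta_0U\|_\Sigma\le\delta_0$ for some orthogonal $U$.*

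This inequality is the analogue, for our pool, of the signal strength condition that is assumed in [13].

**Algorithm 2** Constrained inverse regression

1. Obtain $\widehat\beta$ from Algorithm 1. Pair the last two batches to form $n_0$ copies of $(X^-,X^+,Y)$.
2. For $a\le\ell$, let $\widehat{\mathrm M}_a$ minimize $\sum_i\{f_a(Y_i,\widehat\beta^\top X_i^+)-b^\top X_i^-\}^2$ over $b\in K$.
3. Select $d$ of the columns $2^{-a}\widehat{\mathrm M}_a$ by the forward procedure of [13]. At each step, take the column with the largest residual after projection onto those already taken, in the inner product given by $n_0^{-1}\sum_iX_i^-X_i^{-\top}$. Call the result $\widehat{\mathrm M}_{\mathrm R}$.

Let $\Pi(\cdot)$ denote the orthogonal projection onto a column space. The following is our main result.

**Theorem 3** *Under (A1)–(A3) and (S1)–(S2),*

$$\|\Pi(\Sigma^{1/2}\widehat{\mathrm M}_{\mathrm R})-\Pi(\Sigma^{1/2}\beta_0)\|=O_P(r_n),$$

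*and $r_n\to0$. The estimator uses only the data, the lift of $K$, and the integers $d$ and $k$.*

The order of the link thus affects the sample size at which the guarantee starts, but not the rate $r_n$. The constant in $O_P$ depends on the link.

To illustrate, let $X=\Gamma F+\varepsilon$, where $F\sim N(0,I_q)$ is independent of the normal vector $\varepsilon$, and $I_p\preceq\operatorname{Var}(\varepsilon)\preceq\sigma^2I_p$. The loadings $\Gamma$ are unknown and may be arbitrarily large. Since $\|\Gamma^\top b\|\le\|b\|_\Sigma$,

$$w(1)\le q^{1/2}+E\sup_{b\in K}\varepsilon^\top b.$$

*Sparse indices.* With $s$ active variables, $K=\{b:\|b\|_1\le s^{1/2}\}$ satisfies (A3), and $N\le c\{q+\sigma^2s\log(2p)\}$. If $\Gamma^\top\beta_0=0$, every coordinate of $X$ can have an arbitrarily small correlation with $Z$. Theorem 3 is unaffected by this.

*A monotone index.* Suppose $d=1$ and the entries of $\beta_0$ are nondecreasing. Let $K'$ be the intersection of the monotone cone with $\mathbb B\subset\mathbb R^p$, and take $K=K'-K'$. The width bound for this cone [1] gives $N\le c\{q+\sigma^2\log(2p)\}$. For bounded $q$ and $\sigma$, every fixed link therefore needs only a power of $\log p$ observations, although $\beta_0$ may be dense.

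When $\Sigma=I_p$, the first example requires $s^k$ observations up to logarithms. This agrees with the statistical query lower bound of [3], which is evidence that the exponent $k$ cannot be lowered for general linear lifts.

## 6. Details of implementation

We treat convex programs, linear systems and eigendecompositions as solved exactly, and report their sizes. We do not analyze bit complexity.

For a linear lift, identify $B$ with its diagonal $b$. The family in Theorem 1 is obtained from

$$\min_{\mu_1,\ldots,\mu_m}\ \max_{b\ \text{feasible}}\sum_ib_i\|\mu_i\|\quad\text{subject to}\quad\sum_ib_i\mu_i=\pi(b)\ \text{ for all feasible }b. \tag{7}$$

The constraints are linear in the $\mu_i$. Dualizing the inner maximum gives a second-order cone program. Step 2 of Algorithm 1 is a quadratic program of size $(mn)^{O(k)}$, and the remaining programs are least squares problems over $K$. For fixed $d$ and $k$, the total size is polynomial in $m$, $n$ and $p$.

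For a semidefinite lift, the construction in Appendix B.1 has four stages: a normalization of the lift, the semidefinite program (11), the linear equations (12), and one eigendecomposition. The total size, including Step 2 of Algorithm 1, is $\exp(c\ell^2)$ times a polynomial in $p$.

## 7. Discussion

For normal predictors, the reach of inverse regression in high dimensions is not tied to sparsity or to a well-conditioned covariance matrix. A symmetric constraint with a small lift that serves SIR also serves every fixed link, at a polynomial cost in the sample size.

Several questions remain. First, we do not know whether the exponent $k+1$ for semidefinite lifts can be reduced to $k$ in this generality. The extra power arises because Theorem 1(ii) bounds the product of the two variances and not each of them. Second, normality is used in both (5) and Proposition 2, so our design condition is stronger than the moment conditions of [13]. Third, the results are asymptotic for a fixed link, and the logarithmic factors are large. We make no claim about performance at moderate sample sizes.

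# Appendix A Preliminary results

## A.1 Classical results

Below, $g$ is a standard normal vector.

**(F1)** If $\mathcal C$ is symmetric and $w=Eh_{\mathcal C}(g)$, then $h_{\mathcal C}$ is $(\pi/2)^{1/2}w$-Lipschitz. Gaussian concentration gives $\|h_{\mathcal C}(g)\|_{L^q}\le cq^{1/2}w$ for $q\ge2$. A vector-valued polynomial $u$ of degree at most $D$ satisfies $\|u(g)\|_{L^q}\le(q-1)^{D/2}\|u(g)\|_{L^2}$ [12].

**(F2)** For a batch with design matrix $\mathbb X$, we have [20]

$$E\sup_{b\in K_r}\big|n_0^{-1/2}\|\mathbb Xb\|-\|b\|_\Sigma\big|\le cn_0^{-1/2}w(r).$$

**(F3)** If $L$ maps into $d_1\times d_2$ matrices and $v_1(L),v_2(L)\le v$, then $P\{\|L(g)\|_{\rm op}\ge x\}\le(d_1+d_2)e^{-x^2/(2v)}$ [28]. The same holds for an orthogonal projection of $g$.

**(F4)** Let $D_i$ be $d_1\times d_2$ martingale differences with $\|D_i\|_{\rm op}\le b$. Suppose that $\sum_iE_{i-1}D_iD_i^\top$ and $\sum_iE_{i-1}D_i^\top D_i$ both have operator norm at most $v$. Then [27]

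$$P\Big\{\Big\|\sum_iD_i\Big\|_{\rm op}\ge x\Big\}\le(d_1+d_2)\exp\Big\{-\frac{x^2}{2v+2bx/3}\Big\}.$$

## A.2 Lemmas for the proof of Theorem 2

**Lemma 1** *Let $\zeta=g+\mathrm ig'$, where $g,g'$ are independent $N(0,\Pi)$ for an orthogonal projection $\Pi$. Let $1\le j\le k$, and let $\phi$ be a real random variable.*

*(i) $\|E(\phi\operatorname{Re}\zeta^{\otimes j})\|\le c(E\phi^2)^{1/2}$.*

*(ii) If $|\phi|\le1$ and $D=\phi\,\mathbf L(\operatorname{Re}\zeta^{\otimes j})$, then $\|EDD^\top\|_{\rm op}\le cv_1(\mathbf L)$ and $\|ED^\top D\|_{\rm op}\le cv_2(\mathbf L)$.*

*(iii) If $V$ has $d$ orthonormal columns in the range of $\Pi$ and $\mu$ is bounded, then*

$$E\{\mu(V^\top g)\operatorname{Re}\zeta^{\otimes j}\}=V^{\otimes j}E\{\mu(Z)H_j(Z)\}.$$

*Proof* In orthonormal coordinates for the range of $\Pi$, the monomials $\zeta^\alpha$ are orthogonal, with $E|\zeta^\alpha|^2=2^{|\alpha|}\alpha!$. Hence $E\langle T,\operatorname{Re}\zeta^{\otimes j}\rangle^2\le2^jj!\|T\|^2$ for every real tensor $T$. The Cauchy–Schwarz inequality gives (i). For (ii), apply the same bound to each entry of $D^\top u$ or $Du$, for a unit vector $u$, and sum.

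For (iii), the vector $(I-VV^\top)\zeta$ is independent of $V^\top\zeta$, and its positive tensor powers have mean zero. We may therefore replace $\zeta$ by $VV^\top\zeta$. Averaging over $V^\top g'$ produces $H_j$. □

**Lemma 2** *Suppose $\mathcal C$ lies in the ball of radius $4$, (4) holds, and $v_1(L)v_2(L)\le\nu^2$ for all $L\in\mathcal L$, where $\nu\ge1$. Put $t=1$ if the maps are scalar-valued, and $t=\nu\ell^2$ otherwise. Then, for $j\le k$:*

*(i) $|\langle T,x_1\otimes\cdots\otimes x_j\rangle|\le\|T\|_{\mathcal L}+c\|T\|/\ell$ for all tensors $T$ and all $x_1,\ldots,x_j\in\mathcal C$;*

*(ii) both variances are at most $\nu t$ for each retained map, and at most $\nu^jt$ for each product $\mathbf L$ that defines $\|\cdot\|_{\mathcal L}$.*

*Proof* (i) The Cauchy–Schwarz inequality gives $\|L(y)\|_{\rm op}\le\min(v_1,v_2)^{1/2}\|y\|$. A discarded map therefore has $\|L(y)\|_{\rm op}\le\|y\|/\ell$.

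Let $\mathcal W$ be the convex hull of zero and of the vectors representing the functionals $y\mapsto u^\top L(y)u'$, for retained $L$ and unit $u,u'$. By (4), $h_{\mathcal C}\le h_{\mathcal W}+\|\cdot\|/\ell$. So each $x_l$ is within $1/\ell$ of some $x_l'\in\mathcal W$. By multilinearity, $|\langle T,x_1'\otimes\cdots\otimes x_j'\rangle|\le\|T\|_{\mathcal L}$. The two tensor products differ in norm by at most $c/\ell$.

(ii) Each variance is multiplicative under tensor products, and transposition exchanges the two. This settles the scalar case.

In general, a retained map has $\max(v_1,v_2)\le\nu^2\ell^2$. Put $t_l=\max\{1,v_1(L_l)/\nu,v_2(L_l)/\nu\}\le t$. The variances of $L_l$ are at most $\nu t_l$ and $\nu/t_l$, in some order. Choose the sign of each $\log t_l$ opposite to that of the running sum. Then $|\sum_l\pm\log t_l|\le\log t$, and the corresponding transpositions give the bound. □

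# Appendix B Proofs of the theorems and propositions

## B.1 Proof of Theorem 1

We may assume $\mathcal C\ne\{0\}$. Restrict all matrices to the range of a relative interior feasible point, so that some feasible matrix is positive definite. This does not increase $m$. The feasible maximizer $B_0$ of $\log\det B$ satisfies $\operatorname{tr}(B_0^{-1}B)=m$ on $\mathcal B$. After a congruence, we may thus assume

$$I\in\mathcal B,\qquad\operatorname{tr}B=m\ \text{ for all }B\in\mathcal B. \tag{8}$$

By strong duality, for each $g$ there is $A^+(g)\succeq0$ with

$$\operatorname{tr}\{A^+(g)B\}=h_{\mathcal C}(g)-g^\top\pi(B),\qquad B\in\mathcal B. \tag{9}$$

We take the solution of least norm, which is measurable in $g$. Setting $B=I$ and using symmetry gives $\operatorname{tr}A^+(g)\le2h_{\mathcal C}(g)$.

*Proof of (i).* Let $A_i(g)\ge0$ be the diagonal entries of $A^+(g)$, and put $\mu_i=-E\{gA_i(g)\}$. Since $h_{\mathcal C}$ is even, (9) gives, for feasible $b$,

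$$\sum_ib_i\mu_i=\pi(b),\qquad\sum_ib_iEA_i=w. \tag{10}$$

For a unit vector $u$ and $\lambda=2\ell^{1/2}$, we have $E(|u^\top g|-\lambda)_+^2\le e^{-\lambda^2/2}\le m^{-2}$. Also $\|A_i\|_{L^2}\le cw$ by (F1). Hence

$$u^\top\mu_i\le\lambda EA_i+E\{A_i(|u^\top g|-\lambda)_+\}\le\lambda EA_i+cw/m.$$

By (8) and (10), the optimal value $\sigma$ of (7) is at most $cw\ell^{1/2}$. For an optimal solution, the maps $L_i(y)=\sigma\mu_i^\top y/\|\mu_i\|$ with $\mu_i\ne0$ satisfy (4).

*Proof of (ii).* Let $r=\lceil c_0\ell\rceil$ for a sufficiently large absolute constant $c_0$, and let $D=2r$. All spaces of polynomials carry the Gaussian $L^2$ inner product and the grading by Hermite degree.

**Step 1: a polynomial certificate.** Consider the smallest $t$ for which there is a symmetric matrix polynomial $A$ of degree at most $2D$ with

$$\operatorname{tr}\{A(g)B\}=t-g^\top\pi(B),\qquad0\le E(u^\top Au)\le3tE\|u\|^2, \tag{11}$$

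for all $B\in\mathcal B$ and all $\mathbb R^m$-valued polynomials $u$ of degree at most $D$. This is a semidefinite program.

The value $t=e^2\|h_{\mathcal C}\|_{L^{D+1}}$ is feasible. Indeed, Hölder's inequality and (F1) give $E(h_{\mathcal C}\|u\|^2)\le tE\|u\|^2$. So $A^++(t-h_{\mathcal C})I/m$ satisfies (11), and so does its projection onto degrees at most $2D$.

The optimal value therefore satisfies $t\le cD^{1/2}w$. It is positive because $\mathcal C\ne\{0\}$. We divide $\mathcal C$ and $A$ by $t$, and restore this factor at the end.

**Step 2: a square root with controlled coefficients.** Let $g'$ be an independent copy of $g$. Let $\mathcal E$ be the space of $\mathbb R^m$-valued polynomials in $g'$ of degree at most $r$, and let $\iota:\mathbb R^m\to\mathcal E$ embed the constants. Let $S$ multiply the component of degree $j$ in $g'$ by $2^{-j}$. Define a symmetric operator $\mathcal A_\alpha(g)$ on $\mathcal E$ by

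$$\langle u,\mathcal A_\alpha(g)u\rangle=E_{g'}\{(Su)^\top A(g'\cos\alpha+g\sin\alpha)(Su)\}.$$

The operator $\mathcal A_0$ is positive semidefinite and does not depend on $g$. The coefficient $\mathcal A^{(j)}(g)$ of $\alpha^j$ has degree at most $j$ in $g$.

Put $\epsilon=1/m$. For fixed $g$ and small $\alpha$, expand $\{\epsilon+\mathcal A_\alpha(g)\}^{1/2}=\sum_j\alpha^jR_j(g)$. For $j\ge1$, the coefficients solve

$$R_0R_j+R_jR_0=\mathcal A^{(j)}-\sum_{0<i<j}R_iR_{j-i}. \tag{12}$$

Thus $F_j=R_j\iota$ is a polynomial of degree at most $j$. Since $S\iota=\iota$, (8) and (11) give the power series identity

$$\sum_{i,j\ge0}\alpha^{i+j}\operatorname{tr}\{F_i(g)^\top F_j(g)B\}=2-(\sin\alpha)\,g^\top\pi(B). \tag{13}$$

We claim that

$$\{E\|F_j(g)\|^2\}^{1/2}\le c_1m(60D)^j,\qquad0\le j\le r, \tag{14}$$

with an absolute constant $c_1$ that does not depend on $c_0$. For $j=0$, this follows from (13) with $B=I$.

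For $j\ge1$, let $\mathcal H$ be the space of $\mathbb R^m$-valued polynomials in $(g,g')$ of total degree at most $D$. Define three operators on it:

- $P$ is the projection onto degree at most $r$ in $g'$;
- $Q$ is the compression to $\mathcal H$ of multiplication by $A(g')$, so that $0\preceq Q\preceq3I$ by (11);
- $J=\sum_i(g_i\partial_i'-g_i'\partial_i)$ is the generator of the rotations of $(g,g')$.

The operator $J$ is skew-symmetric and preserves $\mathcal H$. Each $e^{\alpha J}u$ is a trigonometric polynomial in $\alpha$ of degree at most $D$, so $\|J\|_{\rm op}\le D$.

Since $g_i=\partial_i+\partial_i^*$, we have $J=\sum_i\partial_i^*\partial_i'-\sum_i(\partial_i')^*\partial_i$. The first part lowers the degree in $g'$ by one, and the second raises it by one. Each is a block diagonal of $J$ with respect to that degree, and hence has norm at most $D$. It follows that $\|S^{\pm1}JS^{\mp1}\|_{\rm op}\le5D/2$.

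Now put

$$\mathbf A_\alpha=PSe^{\alpha J}Qe^{-\alpha J}SP.$$

For real $\alpha$, this is the compression of multiplication by $\mathcal A_\alpha(g)$ to the range of $P$. For complex $|\alpha|\le1/(60D)$, let $V_1=Se^{\alpha J}S^{-1}$ and $V_2=S^{-1}e^{-\alpha J}S$. These operators and their inverses are within $1/20$ of the identity. Since $\|S(I-P)\|_{\rm op}\le2^{-r}$,

$$\|\mathbf A_\alpha-V_1(SQS)V_2\|_{\rm op}\le7\cdot2^{-r}\le\epsilon/10.$$

Consequently, for every $s\ge\epsilon$,

$$s+\mathbf A_\alpha=V_1(s+SQS+\Delta)V_2\quad\text{with}\quad\|\Delta\|_{\rm op}\le s/4.$$

As $SQS\succeq0$, we obtain $\|(s+\mathbf A_\alpha)^{-1}\|_{\rm op}\le2/s$. The resolvent identity then gives

$$\|(s+\mathbf A_\alpha)^{-1}-(s+\mathbf A_0)^{-1}\|_{\rm op}\le c/s^2.$$

By Cauchy's estimate, the coefficient of $\alpha^j$ in $(s+\mathbf A_\alpha)^{-1}$ has norm at most $cs^{-2}(60D)^j$ for $j\ge1$.

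Let $C_j(s,g)$ be the coefficient of $\alpha^j$ in $\{s+\mathcal A_\alpha(g)\}^{-1}\iota$. It is a signed sum of products of $(s+\mathcal A_0)^{-1}$ and factors $\mathcal A^{(i)}(g)$ whose orders add to $j$. For $j\le r$, every partial product applied to a constant has degree at most $r$ in each of $g$ and $g'$. It therefore stays in the range of $P$, where compression has no effect. So $C_j(s,\cdot)$ is also the coefficient of $(s+\mathbf A_\alpha)^{-1}$ applied to the constants. Summing over the $m$ columns gives

$$\{E\|C_j(s,g)\|^2\}^{1/2}\le cm^{1/2}s^{-2}(60D)^j.$$

The formula $x^{1/2}=\pi^{-1}\int_0^\infty s^{-1/2}x(s+x)^{-1}ds$ yields

$$F_j(g)=-\pi^{-1}\int_0^\infty s^{1/2}C_j(s+\epsilon,g)\,ds,\qquad j\ge1.$$

Since $\int_0^\infty s^{1/2}(s+\epsilon)^{-2}ds=cm^{1/2}$, this proves (14).

**Step 3: a polynomial bound on the support function.** Let $G(g)$ be the vector that lists the entries of

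$$\frac{F_j(g)}{c_1m(60D)^j(r+1)^{1/2}},\qquad0\le j\le r.$$

It has degree at most $r$, and $E\|G(g)\|^2\le1$. Fix $\alpha=1/(240D)$, and let $\alpha'\ge\alpha/2$ be the Taylor polynomial of degree $r$ of $\sin\alpha$. For feasible $B$, (13) gives

$$0\le\Big\|\sum_{j\le r}\alpha^jF_j(g)B^{1/2}\Big\|^2=2-\alpha'g^\top\pi(B)+\sum_{\substack{i,j\le r\\ i+j>r}}\alpha^{i+j}\operatorname{tr}(F_i^\top F_jB).$$

Because $\|B\|_{\rm op}\le m$, the last sum is at most $c_1^2m^3(r+1)^24^{-r}\|G(g)\|^2$. This is at most $\|G(g)\|^2$ for large $c_0$. The inequality holds at every point, so we may substitute $g+y$ and take expectations:

$$(\alpha/2)\,h_{\mathcal C}(y)\le2+E\|G(g+y)\|^2. \tag{15}$$

**Step 4: linearization.** Regard $G$ as an element of the space $\mathcal P$ of polynomials of degree at most $r$ with the same number of components. We have $\dim\mathcal P\le\exp(c\ell^2)$. Write $\partial_y=\sum_iy_i\partial_i$, so that the expectation in (15) equals $\|e^{\partial_y}G\|^2$.

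On $\mathcal P$, we have $\sum_i\partial_i^*\partial_i\preceq rI$. So the map $\Phi(R)=\sum_i\partial_iR\,\partial_i^*$ satisfies $\operatorname{tr}\Phi(R)\le r\operatorname{tr}R$ for $R\succeq0$. Define

$$\rho=\sum_{j\ge0}(2r)^{-j}\Phi^j(GG^*+I/\dim\mathcal P).$$

Then

$$\operatorname{tr}\rho\le4,\qquad\rho\succeq GG^*+I/\dim\mathcal P,\qquad\Phi(\rho)\preceq2r\rho.$$

For $u\in\{4,2,1,\ldots\}$, let $\Pi_u$ be the spectral projection of $\rho$ for $(u/2,u]$. The number $q$ of nonzero projections is at most $c\ell^2$. Put

$$L_{uv}(y)=(v/u)^{1/4}\,\Pi_u\partial_y\Pi_v.$$

We have $v_2(L_{uv})\le r(v/u)^{1/2}$. From $\Pi_v\preceq2\rho/v$ we obtain $\Pi_u\Phi(\Pi_v)\Pi_u\preceq(4ru/v)I$, and so $v_1(L_{uv})\le4r(u/v)^{1/2}$. Thus $v_1v_2\le4r^2$.

Suppose $\|L_{uv}(y)\|_{\rm op}\le1/q$ for all $u,v$. Insert $\sum_u\Pi_u=I$ around each factor in $\partial_y^jG$. The weights telescope, and $\|\Pi_uG\|\le u^{1/2}$ because $GG^*\preceq\rho$. Hence

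$$\|\partial_y^jG\|\le\sum_{u_0,\ldots,u_j}q^{-j}(u_j/u_0)^{1/4}u_0^{1/2}\le2q.$$

It follows that $\|e^{\partial_y}G\|\le2eq$, and (15) gives $h_{\mathcal C}(y)\le cDq^2$. By homogeneity, for every $y$,

$$h_{\mathcal C}(y)\le cDq^3\max_{u,v}\|L_{uv}(y)\|_{\rm op}.$$

Restoring the factor $t$, the maps $ctDq^3L_{uv}$ satisfy (4). For these maps,

$$(v_1v_2)^{1/2}\le ct^2D^2q^6r\le cw^2\ell^{16}.\qquad\square$$

## B.2 Proof of Proposition 1

Fix $U$ and $j$, and suppose $(I-UU^\top)T_{aj}(U)=0$ for all $a$. Consider the finite vector measure

$$F\mapsto E[(I-UU^\top)H_j(Z)\,1\{(Y,U^\top Z)\in F\}].$$

Its Fourier transform is continuous and vanishes at the rational points, so the measure is zero. Hence, whenever some bounded $f$ works in (S1), some $f_a$ works with the same $j$.

Suppose that no $j$ and no $f$ work for a $q$-frame $U$ with $q<d$. A symmetric tensor whose columns lie in the span of $U$ belongs to a tensor power of that span. Taking $f=1\{Y\le y\}$, we see that the Hermite expansion of $P(Y\le y\mid Z)$ involves only $U^\top Z$, for every $y$. Then $\beta_0U$ satisfies (1), contrary to minimality.

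Each $T_{aj}(U)$ is continuous in $U$. The sets of frames for which some $j\le k$ works are therefore open. They increase with $k$ and cover a compact set, so one $k$ serves all frames.

Finally, the series for $\Omega(U)$ converges uniformly. The norm in the proposition is thus continuous, and it is positive under (S1). Compactness gives $\kappa$. □

## B.3 Proof of Theorem 2

We use induction. Suppose $\widehat\beta$ has $q<d$ columns, and $\|\widehat\beta-\beta_0U\|_\Sigma=o_P(1)$ for a $q$-frame $U$ determined by the earlier rounds. This is vacuous for $q=0$. In the current batch, represent $Y_i$ as a function of $Z_i$ and an independent noise variable $\eta_i$.

**Step 1: the geometry.** Condition (S2) implies $N/n\to0$. By (F2), and by rescaling the vectors with $\|b\|_\Sigma>1$, there is $\delta=o_P(1)$ with

$$\big|\|Wb\|-\|b\|_\Sigma\big|\le\delta\max(1,\|b\|_\Sigma),\qquad b\in K. \tag{16}$$

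If $\delta\le1/5$, then $\mathcal C\subset5WK_1$. For an independent standard normal $g$, the vector $W^\top g$ is distributed as $n_0^{-1/2}\|g\|X$. Hence $E\sup_{b\in K_1}g^\top Wb\le N^{1/2}$, and the width of $\mathcal C$ is $O_P(N^{1/2})$.

So, on an event determined by $W$ whose probability tends to one, the squared width is at most $N\ell$. On this event Lemma 2 applies, with $\nu=cN\ell^2$ in the linear case and $\nu=cN\ell^{17}$ in the semidefinite case. Let $t$ be as in that lemma.

Put $V=W\beta_0$. Then $V^\top V=I_d+o_P(1)$. By (A3), the columns of $V$ lie in $\mathcal C$ with probability tending to one.

**Step 2: the noise.** Let $\mathcal F_i$ be generated by the earlier rounds, $W$, $o_1,\ldots,o_{2i}$, $\eta_1,\ldots,\eta_{2i}$ and $S_1,\ldots,S_i$. Write $E_i$ for the conditional expectation. Let $\Pi_i$ project onto the orthogonal complement of $o_1,\ldots,o_{2i-2}$.

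Given $\mathcal F_{i-1}$, the pair $(o_{2i-1},o_{2i})$ is a uniform orthonormal pair in the range of $\Pi_i$. By the polar decomposition of a Gaussian matrix, $g_i$ and $g_i'$ are then independent $N(0,\Pi_i)$.

Let $\chi_i$ indicate that $\|L(g_i)\|_{\rm op}$ and $\|L(g_i')\|_{\rm op}$ are at most $c\ell(\nu t)^{1/2}$ for all retained $L$. By (F3) and a union bound, for large $c$, all the $\chi_i$ equal one with probability tending to one. Define

$$\phi_{ai}=\chi_if_a(Y_{2i-1},\widehat\beta^\top X_{2i-1}),\qquad\overline T_{aj}=\frac1{n_1}\sum_iE_{i-1}(\phi_{ai}\operatorname{Re}\zeta_i^{\otimes j}).$$

Lemma 1(i) gives $\|\overline T_{aj}\|\le c$.

Work on the event of Step 1. For each product $\mathbf L$, center $\phi_{ai}\mathbf L(\operatorname{Re}\zeta_i^{\otimes j})$ by its conditional mean. The resulting martingale differences have operator norm at most $c\ell^j(\nu t)^{j/2}$. By Lemmas 1(ii) and 2(ii), both conditional second moments have operator norm at most $c\nu^jt$.

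The matrix dimensions and the number of triples $(a,j,\mathbf L)$ are at most $\exp(c\ell^2)$. By (F4), with probability tending to one,

$$\max_{a\le\ell,\,j\le k}\|\widehat T_{aj}-\overline T_{aj}\|_{\mathcal L}\le c\ell\Big(\frac{\nu^kt}{n_1}\Big)^{1/2}+\frac{c\ell^{k+2}(\nu t)^{k/2}}{n_1}\le\frac1\ell. \tag{17}$$

For the last inequality, substitute $\nu$, $t$ and $n_1\asymp n/\ell$. In both cases of (S2), the sum is $O(\ell^{-3/2})$.

**Step 3: the mean.** We show that, for fixed $a$ and $j$,

$$\|\overline T_{aj}-T^*_{aj}\|=o_P(1),\qquad\text{where }T^*_{aj}=V^{\otimes j}T_{aj}(U). \tag{18}$$

Since $Z_i=n_0^{1/2}V^\top o_i$,

$$\max_{i\le n_1}\|(I-\Pi_i)V\|^2\le n_0^{-1}\sum_{i\le2n_1}\|Z_i\|^2=O_P(1/\ell).$$

Put $V_i=\Pi_iV(V^\top\Pi_iV)^{-1/2}$ and $Z_i^*=V_i^\top g_i$. Then $\max_i\|V_i-V\|=o_P(1)$, and $Z_i^*$ is standard normal given $\mathcal F_{i-1}$. Moreover, $Z_i^*$ is the first column of

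$$(V^\top\Pi_iV)^{-1/2}(Z_{2i-1},Z_{2i})(S_i/n_0)^{1/2}.$$

The outer factors tend to identity matrices. So $Z_i^*-Z_{2i-1}\to0$ in probability, with tail probabilities that vanish uniformly in $i$.

Let $\mu_U(z)=E\{f_a(Y,U^\top Z)\mid Z=z\}$. In $E_{i-1}(\phi_{ai}\operatorname{Re}\zeta_i^{\otimes j})$, we replace the weight $\phi_{ai}$ successively by

$$f_a(Y_{2i-1},U^\top Z_{2i-1}),\qquad\mu_U(Z_{2i-1}),\qquad\mu_U(Z_i^*).$$

The first replacement changes the weight by $o(1)$ in $L^2$, uniformly in $i$. This follows from the induction hypothesis, since $f_a$ is bounded and Lipschitz and $P(\chi_i=0)\to0$. The second leaves the conditional expectation unchanged, as it only integrates out $\eta_{2i-1}$.

For the third, the family $\{\mu_U\}$ is compact in Gaussian $L^2$. It can therefore be approximated to any fixed accuracy by finitely many bounded Lipschitz functions. Both $Z_{2i-1}$ and $Z_i^*$ are standard normal given $U$, so the approximation is equally accurate at both arguments. Hence the third change is also $o(1)$ in $L^2$, uniformly in $i$.

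By Lemma 1(i), the replacements alter $\overline T_{aj}$ by $o_P(1)$. By Lemma 1(iii), the final conditional expectation is $V_i^{\otimes j}T_{aj}(U)$. This proves (18).

**Step 4: denoising.** Suppress the indices $a,j$. On the event (17), $\overline T$ is feasible in Step 2 of Algorithm 1. So $\|\widetilde T\|\le\|\overline T\|\le c$ and $\|\widetilde T-\overline T\|_{\mathcal L}\le2/\ell$.

The tensor $T^*$ is a combination, with bounded coefficients, of $d^j$ tensor products of columns of $V$. Lemma 2(i) therefore gives $\langle\widetilde T-\overline T,T^*\rangle=o_P(1)$. Together with (18),

$$\|\widetilde T-T^*\|^2\le\|\overline T\|^2-\|T^*\|^2-2\langle\widetilde T-T^*,T^*\rangle=o_P(1).$$

All the tensors are bounded on (17), and the weights $4^{-a}$ are summable. Hence

$$\sum_{a\le\ell}\sum_{j\le k}4^{-a}\widetilde T_{aj}\widetilde T_{aj}^\top=V\Omega(U)V^\top+o_P(1).$$

**Step 5: the new direction.** Since $W$ is independent of $\widehat\beta$, we have $\|W\widehat\beta-VU\|=o_P(1)$. So $\widehat v$ is a leading eigenvector of a matrix equal to

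$$V(I-UU^\top)\Omega(U)(I-UU^\top)V^\top+o_P(1).$$

By Proposition 1, the leading eigenvalue is at least $\kappa-o_P(1)$. The eigenvector equation then gives $\|\widehat v-Ve\|=o_P(1)$ for some unit vector $e$ orthogonal to $U$.

Let $\widehat b$ be the appended column. Since $\beta_0e\in K$,

$$\|W(\widehat b-\beta_0e)\|\le2\|\widehat v-Ve\|=o_P(1).$$

Applying (16) to $(\widehat b-\beta_0e)/2\in K$ gives $\|\widehat b-\beta_0e\|_\Sigma=o_P(1)$. The induction continues with the frame $(U,e)$. □

## B.4 Proof of Proposition 2

Write $Z^\pm=\beta_0^\top X^\pm$ and $X^-=\Sigma\beta_0Z^-+X^\perp$. The centered vector $X^\perp$ is independent of $(X^+,Z^-,Y)$. The first claim follows with

$$\gamma_a(\beta)=E\{Z^-f_a(Y,\beta^\top X^+)\},$$

whose norm is at most one.

Suppose that $e^\top\gamma_a(\beta_0U)=0$ for all $a$, for some unit $e$ and orthogonal $U$. As in Appendix B.2, $E\{e^\top Z^-f(Y,Z^+)\}=0$ for every bounded $f$. Take

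$$f=1\{Y\le y\}\exp(\mathrm i\sqrt2\,\omega^\top Z^+),$$

and let $\mu(z)=P(Y\le y\mid Z=z)$. Integrating out $\beta_0^\top X'$ gives

$$\int(e^\top z-\mathrm ie^\top\omega)\exp(\mathrm i\omega^\top z)\mu(z)\varphi(z)\,dz=0\quad\text{for all }\omega,$$

where $\varphi$ is the standard normal density. The left side is the Fourier transform of the distribution

$$(e^\top z)\mu\varphi+\partial_e(\mu\varphi)=\varphi\,\partial_e\mu.$$

Thus $\partial_e\mu=0$ for every $y$. The law of $Y$ given $Z$ then does not depend on $e^\top Z$, contrary to minimality.

The set of pairs $(e,U)$ is compact, and each $\gamma_a(\beta_0U)$ is continuous in $U$. A finite subcover gives $a_0$ and a positive lower bound at $\beta=\beta_0U$. The bound extends to a neighborhood because $f_1,\ldots,f_{a_0}$ are Lipschitz. □

## B.5 Proof of Theorem 3

Condition on $\widehat\beta$. Write $\mathrm M_a=\mathrm M_a(\widehat\beta)$ and $r=r_n$. Since $N/n\to0$, we have $r\to0$. By Proposition 2 and (A3), $\mathrm M_a\in K$.

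**The column errors.** Let

$$\epsilon_a=f_a(Y,\widehat\beta^\top X^+)-\mathrm M_a^\top X^-,\qquad\xi_a=\sup_{b\in K_r}\Big|\frac1{n_0}\sum_i\epsilon_{ai}\,b^\top X_i^-\Big|.$$

We have $E\epsilon_a^2\le1$, $E(\epsilon_aZ^-)=0$ and $E\|\epsilon_aZ^-\|^2\le c$. Also, $\epsilon_a$ is independent of $X^\perp$.

Split $X^-$ as in Appendix B.4. The part $\Sigma\beta_0Z^-$ contributes at most $crn^{-1/2}$ to $E\xi_a$. Given the residuals, $\sum_i\epsilon_{ai}X_i^\perp$ is distributed as $(\sum_i\epsilon_{ai}^2)^{1/2}X^\perp$. Jensen's inequality gives $E\sup_{b\in K_r}b^\top X^\perp\le w(r)$. Hence

$$E\xi_a\le cn^{-1/2}\{r+w(r)\}\le cr^2.$$

By (F2), with probability tending to one, $n_0^{-1/2}\|\mathbb X^-b\|\ge r/2$ for all $b\in K$ with $\|b\|_\Sigma=r$. Work on this event, and put $\Delta=\widehat{\mathrm M}_a-\mathrm M_a\in2K$. If $\|\Delta\|_\Sigma\ge2r$, then $r\Delta/\|\Delta\|_\Sigma\in K_r$. The least squares inequality then gives

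$$\frac{\|\Delta\|_\Sigma^2}4\le\frac{\|\mathbb X^-\Delta\|^2}{n_0}\le\frac{2\xi_a\|\Delta\|_\Sigma}r.$$

So $\|\Delta\|_\Sigma\le2r+8\xi_a/r$ for every $a$. Markov's inequality, applied to $\sum_a2^{-a}\xi_a$, yields

$$\max_{a\le\ell}2^{-a}\|\widehat{\mathrm M}_a-\mathrm M_a\|_\Sigma=O_P(r). \tag{19}$$

**The selection.** With probability tending to one, all the columns $2^{-a}\widehat{\mathrm M}_a$ lie in $K_1$. By (F2), polarization and (19), their empirical inner products differ uniformly by $o_P(1)$ from the Euclidean inner products of the vectors $2^{-a}\gamma_a(\widehat\beta)$.

By Theorem 2, the bound in Proposition 2 holds at $\widehat\beta$ with probability tending to one. Then any proper subspace of $\mathbb R^d$ leaves a residual of at least $\kappa_0$ for one of these vectors.

Residuals are uniformly continuous functions of the inner products while the Gram determinant of the selected vectors is bounded away from zero. By induction over the $d$ steps, each selected vector $2^{-a}\gamma_a(\widehat\beta)$ has a residual of at least $\kappa_0-o_P(1)$.

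Let $\Lambda$ be the $d\times d$ matrix of the selected vectors. Its columns have norm at most one, and $|\det\Lambda|\ge\kappa_0^d-o_P(1)$. So $\|\Lambda^{-1}\|=O_P(1)$, and (19) gives

$$\|\widehat{\mathrm M}_{\mathrm R}\Lambda^{-1}-\beta_0\|_\Sigma=O_P(r_n).$$

Since $\Sigma^{1/2}\beta_0$ has orthonormal columns, the bound on the projections follows. □
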